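# Locally-Adaptive Online Learning Below the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally-adaptive online algorithms improve on the worst-case regret when the competitor happens to be more regular in some regions of the instance space. We determine how much of the minimax regret can be saved against *every* fixed Lipschitz competitor, on arbitrary data sequences. For every compact metric space of metric dimension $d>2$, we find the best possible constant in front of the minimax rate $T^{(d-1)/d}$, up to a factor depending only on $d$. The constant is governed by the size of the part of the space that cannot be threaded by curves, which we call the dust content. It vanishes on Euclidean balls and manifolds, where one algorithm has regret $o(T^{(d-1)/d})$ against every Lipschitz function. It is positive on the Menger sponge, where every algorithm is held to the minimax rate by a single function. On regular spaces, local Lipschitz constants matter only on the purely unrectifiable part, and we give matching bounds in terms of them. For instances in $\mathbb R^n$, one efficient algorithm attains the optimal constant, up to a dimension-dependent factor, without knowing the instance set, its dimension, or the Lipschitz constant. On the cube, we also characterize the regret curves that a single competitor can force.

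## 1 Introduction

We study online prediction with side information. In round $t$ the learner is shown an instance $x_t$ from a compact metric space $(\mathcal X,\rho)$, predicts $\hat y_t\in[0,1]$, and then sees the label $y_t$. The loss is either the square loss $\ell_t(\hat y)=\frac12(y_t-\hat y)^2$ with $y_t\in[0,1]$, or the absolute loss $\ell_t(\hat y)=|y_t-\hat y|$ with $y_t\in\{0,1\}$. The regret against a function $f$ is

$$R_T(f)=\sum_{t=1}^T\Big(\ell_t(\hat y_t)-\ell_t\big(f(x_t)\big)\Big).$$

Let $\mathcal F_L$ be the class of $L$-Lipschitz functions from $\mathcal X$ to $[0,1]$. In dimension $d>2$, the minimax regret against $\mathcal F_L$ is of order $L\,T^{(d-1)/d}$ (Rakhlin and Sridharan, 2014; Cesa-Bianchi et al., 2017).

Kuzborskij and Cesa-Bianchi (2020) observed that a competitor need not be equally hard everywhere. They proved bounds in terms of local Lipschitz constants and local dimensions, and asked whether such adaptivity is compatible with the optimal rate. Liautaud et al. (2025a,b) showed that adaptivity to local smoothness is. All these gains are conditional. They disappear for a function whose local Lipschitz constant is $L$ everywhere and which has no further smoothness.

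This leaves open which part of the minimax regret is forced by some competitor, and which part could be removed by a better notion of local regularity. Let $\bar R_T(f)$ be the largest regret of an algorithm against $f$ over all data sequences of length $T$, and define

$$\mathcal V(\mathcal X,L)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F_L}\ \limsup_{T\to\infty}\ \frac{\bar R_T(f)}{T^{(d-1)/d}}. \tag{1}$$

The data remain fully adversarial and may depend on $T$, on $f$, and on the algorithm. The only difference from the minimax problem is that the competitor is not replaced each time the horizon changes. Thus (1) is the limit of what any form of adaptivity can guarantee. We determine it for every instance space of metric dimension $d$.

**Arbitrary metric spaces.** The constant in the minimax regret is of order $L\,\mathrm{cont}(\mathcal X)^{1/d}$, where the content $\mathrm{cont}(\mathcal X)$ is the leading constant in the packing numbers of $\mathcal X$. Our main result is

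$$\mathcal V(\mathcal X,L)\ \asymp\ L\,\mathrm{dust}(\mathcal X)^{1/d}, \tag{2}$$

with constants depending only on $d$. The dust content counts only two kinds of packings: those inside a compact set containing no piece of a curve, and those that stay away from each other across infinitely many scales. No regularity of the space is assumed. In particular, regret $o(T^{(d-1)/d})$ against every Lipschitz function is possible if and only if $\mathrm{dust}(\mathcal X)=0$. For the square loss, the same holds when $d<2$ with the rate $T^{d/(d+2)}$.

Dimension does not decide the question, even locally. The Menger sponge has positive dust content. The product of a segment and a planar Cantor set can have the same dimension at every point, and its dust content is zero.

**Local Lipschitzness.** Suppose $\mathcal X$ carries a measure $\mu$ under which balls of radius $r$ have mass of order $r^d$. Let $\lambda_f(x)$ be the local Lipschitz constant of $f$ at $x$. We prove

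$$\limsup_{T\to\infty}\frac{\bar R_T(f)}{T^{(d-1)/d}}\ \lesssim\ \Big(\int_{\mathcal U}\lambda_f^d\,d\mu\Big)^{1/d}, \tag{3}$$

where $\mathcal U$ is the purely unrectifiable part of the space. The bound is tight for every positive continuous profile. Steepness outside $\mathcal U$ is therefore asymptotically free. On the unit ball of $\mathbb R^d$, the set $\mathcal U$ is null.

**Local directions.** The algorithms behind (2) and (3) depend on $\mathcal X$. For instances in $\mathbb R^n$, we give one algorithm that attains (2) simultaneously for all compact subsets of the unit ball, all $d>2$, and all $L$, with a constant that also depends on $n$. It updates $O(\ln^3T)$ weights per round. Besides the usual hierarchy of cells, it uses long thin tubes whose directions vary from region to region.

**Size of the gain.** These gains cannot be uniform in $f$ at a given horizon, and they do not change the exponent of $T$. On the cube we quantify them exactly: the normalized regrets that one competitor can force at the horizons $1,2,4,\dots$ form, up to constants, the unit ball of $\ell^d$. Against every $f\in\mathcal F_1$, the regret is thus $O\big(T^{(d-1)/d}/(\ln T)^{1/d}\big)$ at most dyadic horizons.

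**Intuition about the proof.** The minimax lower bound plants bumps with adversarial signs on a packing at scale $T^{-1/d}$. A fixed competitor must do this at infinitely many scales with a single Lipschitz budget.

Along curves this is impossible. There the competitor has a derivative, which belongs to a separable space. The learner can guess the derivative to any fixed accuracy at negligible cost. After the guess is subtracted, the competitor is almost constant along strands that cross many balls of the packing, and these balls can share one parameter.

On a set without curves the opposite happens. Every Lipschitz function is uniformly close to a locally flat one, so the budget can be restored after each round of bumps.

The main difficulty is to show that nothing lies between these situations, in a space that has no reference measure. Lemma 2 does this. It produces one random curve that charges all packings, at all small scales, whose normalized size exceeds a multiple of the dust content.

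All proofs are in the appendix.

## 2 Definitions

We write $B(x,r)$ for the closed ball with center $x$ and radius $r$.

**Definition 1 (Packings, metric dimension, content).** An $\varepsilon$-packing is a set whose points are at distance more than $\varepsilon$ from each other. Let $M(A,\varepsilon)$ be the largest size of an $\varepsilon$-packing in $A$. The space $\mathcal X$ has metric dimension $d>0$ if $M(\mathcal X,\varepsilon)\le C_{\mathcal X}\,\varepsilon^{-d}$ for some $C_{\mathcal X}$ and all $\varepsilon\le1$. The content of $A\subseteq\mathcal X$ is

$$\mathrm{cont}(A)=\limsup_{\varepsilon\to0}\varepsilon^dM(A,\varepsilon).$$

**Definition 2 (Fragments).** A fragment is a bi-Lipschitz image of a compact subset of $\mathbb R$ of positive Lebesgue measure. A set is purely unrectifiable if it contains no fragment.

This property is usually called pure 1-unrectifiability.

**Definition 3 (Multiscale packing).** A multiscale packing is a sequence of $\varepsilon_j$-packings $P_j$, with $\varepsilon_j\to0$, such that $\rho(p,q)>\max\{\varepsilon_i,\varepsilon_j\}$ for all $p\in P_i$ and $q\in P_j$ with $i\ne j$. Its weight is $\limsup_j\varepsilon_j^d|P_j|$.

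**Definition 4 (Dust content).** The dust content $\mathrm{dust}(\mathcal X)$ is the supremum of the contents of all compact purely unrectifiable subsets of $\mathcal X$ and the weights of all multiscale packings in $\mathcal X$.

Clearly $\mathrm{dust}(\mathcal X)\le\mathrm{cont}(\mathcal X)\le C_{\mathcal X}$. Multiplying the metric by $L$ multiplies both contents by $L^d$.

Throughout, $\mathcal X$ is compact with metric dimension $d$. We assume that either $d>2$, or $d<2$ and the loss is the square loss. The minimax exponent is

$$\gamma=\frac{d-1}{d}\quad(d>2),\qquad\qquad\gamma=\frac{d}{d+2}\quad(d<2).$$

Algorithms are not told the horizon. They are deterministic, which costs nothing because the losses are convex. In any round, some label makes the learner's loss at least that of $f$. Hence $\bar R_T(f)$ is nonnegative and nondecreasing in $T$. For a class $\mathcal G$ of functions, $H(\mathcal G,\varepsilon)$ is the logarithm of the smallest number of sup-norm balls of radius $\varepsilon$, centered in $\mathcal G$, that cover $\mathcal G$.

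## 3 Related work

Hazan and Megiddo (2007) competed with Lipschitz functions by running local learners on a net of the instances. Optimal rates were obtained by chaining, an idea brought to individual sequences by Cesa-Bianchi and Lugosi (1999) and developed by Rakhlin and Sridharan (2014), Rakhlin et al. (2015), Gaillard and Gerchinovitz (2015), and Cesa-Bianchi et al. (2017).

Our starting point is the locally-adaptive approach of Kuzborskij and Cesa-Bianchi (2020). Liautaud et al. (2025a) combined it with chaining trees, and Liautaud et al. (2025b) extended it to local Besov regularity. Our base learner is a chaining tree trained by gradient steps, as in their work, with a different family of cells. Elongated cells were used by Kuzborskij and Cesa-Bianchi (2017) to learn a global Mahalanobis metric.

Fixing the target before letting the sample size grow is a classical idea in statistics. Brown et al. (1997) showed that a nonparametric estimator can be superefficient at every function of a smoothness class, so the existence of a gain on the cube has a statistical precedent. Antos et al. (2000) proved lower bounds for individual regression functions, which lose an arbitrarily slowly vanishing factor. Bousquet et al. (2021) developed this viewpoint for classification. Kleinberg et al. (2019) characterized, for each metric space, the instance-dependent regret of Lipschitz bandits, where the metric is on the actions. To our knowledge, no earlier work determines on which instance spaces the minimax rate can be beaten against every competitor, or relates this question to rectifiability.

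We borrow two tools from geometric measure theory. Our curve measures are versions of Alberti representations, and Lemma 1 follows the use of Rainwater's (1969) lemma by Bate (2015) and Alberti and Marchese (2016). Our lower bound relies on the theorem of Aliaga et al. (2022) on locally flat functions. The result for the cube uses square summability over scales, in the spirit of Dorronsoro (1985). Doron-Arad et al. (2026) use Sobolev energy on the cube for a related purpose in the realizable setting.

## 4 Description of the algorithm

All our upper bounds use the same master algorithm with different base learners.

> **Algorithm 1 (Master).** For each epoch $m=0,1,2,\dots$:
> 1. Start a finite list of base learners, tuned for the horizon $2^m$.
> 2. For $2^m$ rounds, predict with their exponentially weighted average (or with $1/2$ if the list is empty).

With $N$ base learners, the master loses at most $\sqrt{2^m\ln N}$ to the best of them in epoch $m$. For the square loss it loses at most $2\ln N$ (Cesa-Bianchi and Lugosi, 2006). We always have $N\le(m+1)^2$, so this cost is $o(2^{m\gamma})$. Suppose that in every late epoch some base learner has regret at most $(h+o(1))2^{m\gamma}$ against $f$, on all data. Summing over epochs then gives

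$$\limsup_{T\to\infty}\bar R_T(f)/T^\gamma\le C_d\,h. \tag{4}$$

For general metric spaces, the base learners are chaining forecasters for the classes built in Lemma 3. We now describe the efficient base learners for instances in the Euclidean unit ball of $\mathbb R^n$.

A *profile* consists of:

- an integer $r\ge1$, which splits the ball into *regions*, namely dyadic cubes of side $2^{-r}$;
- for each region $\Omega$, a rational slope $\sigma_\Omega$ and an orthonormal frame from a fixed countable dense set, whose first vector is denoted by $v_\Omega$;
- an integer $k\ge1$ and a rational $\bar L>0$.

There are countably many profiles, and we fix an enumeration of them.

Let $\varepsilon_j=2^{-j}$ and fix a depth $D\ge2k$. For $0\le j\le D$, a *cube* of level $j$ is the intersection of a region with a box of the grid of side $\varepsilon_j$, drawn in the frame of that region. For $D-2k<j\le D$, a *tube* of level $j$ is defined in the same way, except that the boxes have side $\varepsilon_{D-2k}$ along $v_\Omega$. Cubes and tubes are called *cells*. Each instance belongs to at most two cells per level.

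Extend $\ell_t$ to a convex 1-Lipschitz function $\tilde\ell_t$ on $\mathbb R$. The absolute loss needs no change. The square loss is continued linearly where $|u-y_t|>1$.

> **Subroutine 2 (Base learner).** Given a profile and a depth $D$, start with weight $w_A=0$ for every cell $A$. In each round:
> 1. Find the region $\Omega$ containing $x_t$ and set $u_t=\sigma_\Omega\langle v_\Omega,x_t\rangle+\sum_{A\ni x_t}w_A$.
> 2. Predict $u_t$ clipped to $[0,1]$, and observe $y_t$.
> 3. For each cell $A\ni x_t$, of level $j$, set $w_A\leftarrow w_A-\dfrac{\bar L\,\varepsilon_D}{(1+D-j)^2}\,\tilde\ell_t'(u_t)$, where $\tilde\ell_t'$ is a subgradient.

In epoch $m$, the master runs the first $m$ profiles, each with all depths $2k\le D\le m$. Weights are allocated when first used. A round therefore touches $O(m^3)=O(\ln^3T)$ weights.

## 5 Applications

**Arbitrary metric spaces.** We begin with the main result.

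**Theorem 1.** *Let $\mathcal X$ be any compact metric space of metric dimension $d$.*

*(i) There is an algorithm such that, for all $L>0$ and all $f\in\mathcal F_L$,*

$$\limsup_{T\to\infty}\frac{\bar R_T(f)}{T^\gamma}\le C_d\,\big(L^d\,\mathrm{dust}(\mathcal X)\big)^{1-\gamma},$$

*where $C_d$ depends only on $d$.*

*(ii) For every algorithm and every $L>0$, there are $f\in\mathcal F_L$ and one infinite data sequence on which*

$$\limsup_{T\to\infty}\frac{R_T(f)}{T^\gamma}\ge\frac1{280}\,\big(L^d\,\mathrm{dust}(\mathcal X)\big)^{1-\gamma}.$$

For comparison, the minimax regret satisfies bounds of the same form with $\mathrm{cont}(\mathcal X)$ in place of $\mathrm{dust}(\mathcal X)$. This follows from the classical entropy estimate for Lipschitz classes together with Lemmas 4 and 5.

**Local Lipschitzness.** Call $\mathcal X$ *regular* if it carries a finite measure $\mu$ with $c_\mu^{-1}r^d\le\mu(B(x,r))\le c_\mu r^d$ for all $x\in\mathcal X$ and $r\le1$. Finite unions of compact purely unrectifiable sets are purely unrectifiable. Let $\mathcal U$ be an increasing countable union of such sets with the largest possible measure. Every compact purely unrectifiable set is then contained in $\mathcal U$ up to a null set. Let $\lambda_f(x)$ be the limit, as $r\to0$, of the Lipschitz constant of $f$ on $B(x,r)$.

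**Theorem 2.** *Let $\mathcal X$ be regular. The following hold with constants depending only on $d$ and $c_\mu$. First, $\mathrm{dust}(\mathcal X)\asymp\mu(\mathcal U)$. Second, there is an algorithm such that every Lipschitz $f:\mathcal X\to[0,1]$ satisfies*

$$\limsup_{T\to\infty}\frac{\bar R_T(f)}{T^\gamma}\le C\Big(\int_{\mathcal U}\lambda_f^d\,d\mu\Big)^{1-\gamma}.$$

*Third, for every algorithm and every continuous $\lambda:\mathcal X\to(0,\infty)$, some Lipschitz $f:\mathcal X\to[0,1]$ with $\lambda_f\le\lambda$ makes the left-hand side at least $c\big(\int_{\mathcal U}\lambda^d\,d\mu\big)^{1-\gamma}$.*

Here are some examples.

- *Balls, cubes and compact Riemannian manifolds have no dust.* By Fubini's theorem, a compact set of positive volume meets some coordinate line in positive length.
- *If $Z$ is regular of dimension $d-1$, then $Z\times[0,1]$ has no dust*, for the same reason. One direction is enough, however fractal $Z$ may be.
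- *The cube $[0,1]^n$ with metric $\|x-x'\|^\tau$, $\tau<1$, is purely unrectifiable.* A fragment would satisfy $\|\varphi(s)-\varphi(s')\|\asymp|s-s'|^{1/\tau}$, and subdividing near a density point contradicts the triangle inequality. So for Hölder classes with $n>2\tau$, a single function forces the minimax rate when $\tau<1$, but not when $\tau=1$.
- *In the Menger sponge, $\mathcal U$ has full measure*, although the sponge is connected and contains segments. Under its natural measure, the ternary digits of each coordinate are independent with law $(\frac25,\frac15,\frac25)$. The measure is thus carried by $N^3$ for a Lebesgue-null set $N$. A Lipschitz map from a subset of $\mathbb R$ into $N^3$ has zero derivative almost everywhere, so $N^3$ contains no fragment.

Multiscale packings play no role on regular spaces, but they cannot be omitted in general. Add to $[0,1]^d\times\{0\}$ a grid of spacing $2^{-j}$ at height $2^{-j}$, for each $j$. Compact purely unrectifiable subsets of this space have zero content, while the grids form a multiscale packing of positive weight.

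**Local directions.** In Euclidean space the learner needs no information about the instance set.

**Theorem 3.** *Run Algorithm 1 with Subroutine 2. For every $d>2$, every compact subset $\mathcal X$ of the unit ball of $\mathbb R^n$ with metric dimension $d$, every $L>0$, and every $f\in\mathcal F_L$,*

$$\limsup_{T\to\infty}\frac{\bar R_T(f)}{T^{(d-1)/d}}\le C_{n,d}\,L\,\mathrm{dust}(\mathcal X)^{1/d},$$

*where $\bar R_T(f)$ is the largest regret over sequences with instances in $\mathcal X$.*

By Theorem 1(ii), knowing $\mathcal X$, $d$ and $L$ could improve only the factor $C_{n,d}$.

**Size of the gain.** The last result is non-asymptotic and uniform over competitors.

**Theorem 4.** *Let $\mathcal X=[0,1]^d$ with $d\ge3$, and write $a_m(f)=\bar R_{2^m}(f)/2^{m(d-1)/d}$.*

*(i) There is an algorithm with $\sum_{m\ge0}a_m(f)^d\le C_d$ for all $f\in\mathcal F_1$.*

*(ii) For every algorithm and every nonnegative sequence with $\sum_ma_m^d\le256^{-d}$, some $f\in\mathcal F_1$ has $a_m(f)\ge a_m$ for all $m$.*

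By (i), $a_m(f)=O(M^{-1/d})$ for all but one percent of the indices $m\le M$. By (ii), the convergence of $a_m(f)$ to zero can be arbitrarily slow along a subsequence.

## 6 Future work

Our results do not cover the critical dimension $d=2$, where logarithmically many scales contribute to the regret at once. The algorithm of Theorem 1 depends on the whole space, and we do not know which guarantee is possible for a learner that sees only the distances between instances. It would also be interesting to extend Theorem 4 to other spaces without dust, where the attainable regret curves should depend on quantitative properties of the available curves.

## References

G. Alberti and A. Marchese. On the differentiability of Lipschitz functions with respect to measures in the Euclidean space. *Geom. Funct. Anal.*, 26, 2016.

R. J. Aliaga, C. Gartland, C. Petitjean, and A. Procházka. Purely 1-unrectifiable metric spaces and locally flat Lipschitz functions. *Trans. Amer. Math. Soc.*, 375, 2022.

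A. Antos, L. Györfi, and M. Kohler. Lower bounds on the rate of convergence of nonparametric regression estimates. *J. Statist. Plann. Inference*, 83, 2000.

D. Bate. Structure of measures in Lipschitz differentiability spaces. *J. Amer. Math. Soc.*, 28, 2015.

O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.

L. D. Brown, M. G. Low, and L. H. Zhao. Superefficiency in nonparametric function estimation. *Ann. Statist.*, 25, 1997.

N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.

N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Ann. Statist.*, 27, 1999.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

I. Doron-Arad, I. Mehalel, and E. Mossel. Online realizable regression and applications for ReLU networks. arXiv:2602.19172, 2026.

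J. R. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.*, 95, 1985.

P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.

E. Hazan and N. Megiddo. Online learning with prior knowledge. *COLT*, 2007.

R. Kleinberg, A. Slivkins, and E. Upfal. Bandits and experts in metric spaces. *J. ACM*, 66, 2019.

I. Kuzborskij and N. Cesa-Bianchi. Nonparametric online regression while learning the metric. *NIPS*, 2017.

I. Kuzborskij and N. Cesa-Bianchi. Locally-adaptive nonparametric online learning. *NeurIPS*, 2020. arXiv:2002.01882.

P. Liautaud, P. Gaillard, and O. Wintenberger. Minimax-optimal and locally-adaptive online nonparametric regression. *ALT*, 2025a. arXiv:2410.03363.

P. Liautaud, P. Gaillard, and O. Wintenberger. Minimax adaptive online nonparametric regression over Besov spaces. arXiv:2505.19741, 2025b.

Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.

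J. Rainwater. A note on the preceding paper. *Duke Math. J.*, 36, 1969.

A. Rakhlin and K. Sridharan. Online nonparametric regression. *COLT*, 2014.

A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *J. Mach. Learn. Res.*, 16, 2015.

N. Weaver. *Lipschitz Algebras*, second edition. World Scientific, 2018.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Measures carried by curves

We represent parametrized fragments by measures. For an integer $b\ge1$, let $\mathcal A_b$ be the set of nonnegative Borel measures $\alpha$ on $[0,1]\times\mathcal X$ whose first marginal is at most Lebesgue measure, and such that

$$|s-s'|/b\le\rho(x,x')\le|s-s'|\qquad\text{for all }(s,x),(s',x')\in\operatorname{supp}\alpha. \tag{5}$$

Both conditions pass to weak limits, so $\mathcal A_b$ is compact and metrizable in the weak topology. The support of $\alpha$ is the graph of a 1-Lipschitz map $\varphi_\alpha$ on a compact subset of $[0,1]$.

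Let $\mathcal A=\bigcup_b\mathcal A_b$. A *curve measure* is a measure on $\mathcal X$ of the form

$$\nu_\pi(S)=\int\alpha([0,1]\times S)\,\pi(d\alpha),$$

where $\pi$ is a Borel probability measure on $\mathcal A$. Countable convex combinations of curve measures are curve measures.

**Lemma 1.** *For every finite Borel measure $\mu$ on $\mathcal X$, there is a curve measure $\nu$ such that the $\nu$-singular part of $\mu$ is carried by a purely unrectifiable Borel set.*

*Proof.* Choose $\nu$ to minimize the total mass of the singular part $\mu_{\rm s}$. A convex combination of a minimizing sequence attains the minimum. Then $\mu_{\rm s}$ is singular with respect to every curve measure $\nu'$, since otherwise $(\nu+\nu')/2$ would do better.

Fix $b$. For continuous $h:\mathcal X\to[0,1]$ and a probability measure $\pi$ on $\mathcal A_b$, let

$$F(h,\pi)=\int(1-h)\,d\mu_{\rm s}+\int h\,d\nu_\pi.$$

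By singularity and Urysohn's lemma, $\inf_hF(h,\pi)=0$ for each $\pi$. The function $F$ is affine and continuous in each argument, and $\pi$ ranges over a compact convex set. The minimax theorem gives functions $h_i$ with $\sup_\pi F(h_i,\pi)\le2^{-i}$. Hence $S_b=\{x:h_i(x)\to1\}$ carries $\mu_{\rm s}$, and $\alpha([0,1]\times S_b)=0$ for all $\alpha\in\mathcal A_b$.

The set $S=\bigcap_bS_b$ carries $\mu_{\rm s}$. If it contained a fragment, rescaling and restricting the parameter would give a nonzero $\alpha\in\mathcal A$ carried by $[0,1]\times S$. This is impossible. ∎

For an $\varepsilon$-packing $P$, write $U(P,\varepsilon)=\bigcup_{p\in P}B(p,\varepsilon/4)$. The next lemma is the key geometric step.

**Lemma 2.** *Let $a>2\cdot4^d\,\mathrm{dust}(\mathcal X)$. There are a curve measure $\nu$ and $\beta\in(0,1]$ such that every $\varepsilon$-packing $P$ with $\varepsilon\le\beta$ and $\nu(U(P,\varepsilon))\le\beta$ has $|P|<a\varepsilon^{-d}$.*

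*Proof.* Suppose not, and write $\Delta=\mathrm{dust}(\mathcal X)$. Associate with each $\varepsilon$-packing $P$ the measure $\varepsilon^d\sum_{p\in P}\delta_p$, whose mass is at most $C_{\mathcal X}$.

Let $\mathcal M(\nu,\beta)$ be the weak closure of the set of measures associated with packings satisfying

$$\varepsilon\le\beta,\qquad\nu(U(P,\varepsilon))\le\beta,\qquad|P|\ge a\varepsilon^{-d}.$$

These sets are compact, and nonempty by assumption. They have the finite intersection property, because

$$\mathcal M\Big(\frac1N\sum_{i=1}^N\nu_i,\ \frac1N\min_i\beta_i\Big)\subseteq\bigcap_{i=1}^N\mathcal M(\nu_i,\beta_i).$$

So some measure $\mu$ belongs to all of them.

Apply Lemma 1 to this $\mu$, and let $\mu=\mu_{\rm a}+\mu_{\rm s}$ be the Lebesgue decomposition with respect to the resulting $\nu$. Since $\mu\in\mathcal M(\nu,\beta)$ for all $\beta$, there are $\varepsilon_j$-packings $P_j$, with associated measures $\mu_j$, such that

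$$\varepsilon_j\to0,\qquad|P_j|\ge a\varepsilon_j^{-d},\qquad\mu_j\to\mu\text{ weakly},\qquad\nu(U(P_j,\varepsilon_j))\to0.$$

Absolute continuity gives $\mu_{\rm a}(U(P_j,\varepsilon_j))\to0$.

Fix $\eta>0$. We extract a multiscale packing inductively, maintaining closed sets $W_i$ with $W_0=\varnothing$ and $\mu(W_i)\le\eta(1-2^{-i})$. At step $i$, inner regularity gives a compact purely unrectifiable $K$ with $\mu_{\rm s}(\mathcal X\setminus K)\le\eta2^{-i-1}$. Choose $j=j_i$ so large that $\varepsilon_j$ is less than half of each earlier radius and

$$\mu_{\rm a}(U(P_j,\varepsilon_j))\le\eta2^{-i-1},\qquad\mu_j(W_{i-1})\le2\eta,\qquad\varepsilon_j^dM(K,\varepsilon_j/2)\le2^d\Delta+\eta.$$

The second condition holds eventually because $W_{i-1}$ is closed. The third holds eventually because $\mathrm{cont}(K)\le\Delta$.

Delete from $P_j$ the points in $W_{i-1}$, and the points $p$ for which $B(p,\varepsilon_j/4)$ meets $K$. Picking one point of $K$ in each such ball gives an $\varepsilon_j/2$-packing of $K$. The remaining set $P_i'$ therefore satisfies

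$$\varepsilon_j^d|P_i'|\ge a-2^d\Delta-3\eta,\qquad\mu(U(P_i',\varepsilon_j))\le\eta2^{-i}.$$

Set $W_i=W_{i-1}\cup U(P_i',\varepsilon_j)$.

The sets $P_i'$ with radii $\varepsilon_{j_i}/4$ form a multiscale packing. Its weight is at least $4^{-d}(a-2^d\Delta-3\eta)$, which exceeds $\Delta$ for small $\eta$. This contradicts Definition 4. ∎

## Appendix B. Proofs for nonparametric prediction

### B.1 Proof of Theorem 1(i)

We first split the Lipschitz class into countably many pieces of small entropy.

**Lemma 3.** *Let $a>2\cdot4^dL^d\,\mathrm{dust}(\mathcal X)$. Then $\mathcal F_L$ is a countable union of classes $\mathcal G$, each satisfying*

$$H(\mathcal G,\varepsilon)\le C_d\,a\,\varepsilon^{-d}+C_{\mathcal G}\qquad\text{for all }\varepsilon>0,$$

*for some finite $C_{\mathcal G}$.*

*Proof.* By rescaling the metric, assume $L=1$. Take $\nu=\nu_\pi$ and $\beta$ from Lemma 2. Choose $b$ with $\pi(\mathcal A\setminus\mathcal A_b)\le\beta/6$, and set

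$$\Lambda=\frac{6\,b\,C_{\mathcal X}}{a\beta},\qquad\delta=\frac{\beta}{6\Lambda}.$$

**The classes.** Let $g$ be Lipschitz on $\mathcal X$ and let $\alpha\in\mathcal A$. Define $g_\alpha:[0,1]\to\mathbb R$ to equal $g\circ\varphi_\alpha$ on the domain of $\varphi_\alpha$, to be affine across its gaps, and to be constant beyond its extreme points. For $\alpha=0$, let $g_\alpha=0$. Then $g_\alpha$ is linear in $g$, and its Lipschitz constant is at most that of $g$.

The function $g_\alpha$ depends continuously on $\operatorname{supp}\alpha$ in the Hausdorff metric, and hence measurably on $\alpha$. So $\partial g(\alpha,s)=g_\alpha'(s)$ defines an element of $L^1(\pi\otimes\mathrm{Leb})$. This space is separable. Therefore $\mathcal F_1$ is a countable union of classes

$$\mathcal G=\{f\in\mathcal F_1:\|\partial(f-f_0)\|_1\le\delta\},\qquad f_0\in\mathcal F_1.$$

Fix one such class.

**Covering a net by random strands.** Let $\varepsilon\le\varepsilon_*=\min\{\beta,1/\Lambda,a^{1/d}\}$. Let $P$ be a maximal $\varepsilon$-packing of $\mathcal X$, and write $B_p=B(p,\varepsilon/4)$. Partition $[0,1]$ into $J=\lceil1/(\Lambda\varepsilon)\rceil\le2/(\Lambda\varepsilon)$ equal intervals, each of length at most $\Lambda\varepsilon$.

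A *strand* is a pair $(\alpha,I)$, where $I$ is one of these intervals. It *visits* $p\in P$ if $\alpha(I\times B_p)>0$. Draw $N=\lceil a\varepsilon^{-d}\rceil$ independent strands, with $\alpha\sim\pi$ and $I$ uniform and independent of $\alpha$.

Fix $f\in\mathcal G$ and let $g=f-f_0$, which is 2-Lipschitz. Call a strand *flat for $f$* if $\alpha\in\mathcal A_b$ and $\int_I|g_\alpha'|\le\varepsilon$. If a flat strand visits both $p$ and $p'$, then

$$|g(p)-g(p')|\le2\varepsilon. \tag{6}$$

Let $\nu^f\le\nu$ be the part of $\nu$ contributed by flat strands:

$$\nu^f(S)=\int\sum_{I:\,(\alpha,I)\text{ flat}}\alpha(I\times S)\,\pi(d\alpha).$$

For $\alpha\in\mathcal A_b$, at most $\|g_\alpha'\|_1/\varepsilon$ intervals are not flat, and each has mass at most $\Lambda\varepsilon$. Hence

$$(\nu-\nu^f)(\mathcal X)\le\beta/6+\Lambda\delta=\beta/3.$$

Let $q_p$ be the probability that a random strand is flat and visits $p$. By (5), $\alpha(I\times B_p)\le b\varepsilon/2$ for $\alpha\in\mathcal A_b$. It follows that

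$$\nu^f(B_p)\le Jq_p\,b\varepsilon/2\le b\,q_p/\Lambda.$$

Let $P_f$ be the set of points of $P$ visited by none of the drawn strands that are flat for $f$. Using $q\,e^{-Nq}\le1/N$,

$$\mathbb E\,\nu(U(P_f,\varepsilon))\le\frac\beta3+\frac b\Lambda\sum_{p\in P}q_pe^{-Nq_p}\le\frac\beta3+\frac{b\,C_{\mathcal X}}{\Lambda a}=\frac\beta2.$$

Markov's inequality and Lemma 2 now give

$$\mathbb P\big(|P_f|\le N\big)\ge\tfrac12\qquad\text{for each }f\in\mathcal G. \tag{7}$$

**Counting.** Let $\mathcal N\subseteq\mathcal G$ have pairwise sup-norm distances in $(7\varepsilon,28\varepsilon]$. It is finite because $\mathcal F_1$ is compact. By (7), some draw has $|P_f|\le N$ for at least half of the functions in $\mathcal N$. Among these, a subfamily $\mathcal N'$ of size at least $2^{-N-1}|\mathcal N|$ agrees on which drawn strands are flat, and hence on $P_f$.

Let $Z$ consist of this common set $P_f$ and one visited point from each flat drawn strand that visits any. Then $|Z|\le2N$. Suppose $f,f'\in\mathcal N'$ differ by at most $\varepsilon$ on $Z$. By (6), they differ by at most $5\varepsilon$ on $P$. Since $P$ is an $\varepsilon$-cover, they differ by at most $7\varepsilon$ on $\mathcal X$, so $f=f'$.

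At each point of $Z$, the values of the functions in $\mathcal N'$ fit in 28 intervals of length $\varepsilon$. Therefore

$$|\mathcal N|\le2^{N+1}\,28^{2N}\le e^{9N}.$$

So the part of $\mathcal G$ in any ball of radius $14\varepsilon$ is covered by $e^{9N}$ balls of radius $7\varepsilon$. Since $N\le2a\varepsilon^{-d}$, this gives

$$H(\mathcal G,7\varepsilon)\le H(\mathcal G,14\varepsilon)+18\,a\,\varepsilon^{-d}\qquad\text{for all }\varepsilon\le\varepsilon_*.$$

Iterating and summing the geometric series proves the lemma, with $C_{\mathcal G}=H(\mathcal G,7\varepsilon_*)$. ∎

**Lemma 4.** *Let $\mathcal G_1,\mathcal G_2,\dots$ be classes of functions $\mathcal X\to[0,1]$ with $H(\mathcal G_i,\varepsilon)\le h_i\varepsilon^{-d}+C_i$ for all $\varepsilon>0$, where $h_i>0$. Then one algorithm satisfies $\limsup_T\bar R_T(f)/T^\gamma\le C_d\,h_i^{1-\gamma}$ for all $i$ and all $f\in\mathcal G_i$.*

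*Proof.* We use two known bounds for a given class $\mathcal G$, horizon $T$ and $\delta\in(1/T,1)$. In both, $C$ is an absolute constant. For convex 1-Lipschitz losses, some forecaster has regret at most

$$C\Big(\delta T+\sqrt T\int_\delta^1\sqrt{H(\mathcal G,\varepsilon)}\,d\varepsilon\Big)$$

against all of $\mathcal G$ (Rakhlin et al., 2015; a sup-norm cover is also a sequential cover). For the square loss, some forecaster has regret at most

$$C\Big(1+H(\mathcal G,\delta)+\sqrt T\int_0^\delta\sqrt{H(\mathcal G,\varepsilon)}\,d\varepsilon\Big)$$

(Gaillard and Gerchinovitz, 2015, Theorem 2).

For $d>2$, use the first bound with $\delta=(h_i/T)^{1/d}$. For $d<2$, use the second with $\delta=(h_i/T)^{1/(d+2)}$. In both cases the regret against $\mathcal G_i$ is at most $C_dh_i^{1-\gamma}T^\gamma+o(T^\gamma)$. Run the forecasters for $\mathcal G_1,\dots,\mathcal G_m$ in epoch $m$ of Algorithm 1, and apply (4). ∎

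To prove Theorem 1(i), apply Lemma 4 to all classes produced by Lemma 3 for rational $L$ and admissible rational $a$. Then let these parameters decrease to their limiting values. ∎

### B.2 Proof of Theorem 1(ii)

The data sequence is a concatenation of blocks of the following standard kind.

**Lemma 5.** *Let $a>0$ and $\varepsilon\le1/2$. Let $P\subseteq\mathcal X$ be finite with $|P|\ge a\varepsilon^{-d}$, and let $g:P\to[\frac14,\frac34]$. For any algorithm in any state, there are signs $s_p=\pm1$ and a block of $T\ge|P|$ examples with instances in $P$, on which the regret against $p\mapsto g(p)+s_p\varepsilon/4$ is at least $a^{1-\gamma}T^\gamma/140$.*

*Proof.* Write $u=\varepsilon/4$.

If $d>2$, present each $p$ once. Give the label 0 if the prediction is at least $g(p)$, and the label 1 otherwise. The learner's loss is at least that of $g$. Moving $g(p)$ by $u$ towards the label lowers either loss by at least $u/8$. With $T=|P|$, the regret is therefore at least

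$$\varepsilon T/32\ \ge\ a^{1/d}\,T^{(d-1)/d}/32. \tag{8}$$

If $d<2$, present each $p$ exactly $N=\lfloor1/(49u^2)\rfloor$ times, with independent Bernoulli labels of mean $g(p)$. The learner's expected square loss is at least that of $g$. Let $S_p$ be the sum of $y_t-g(p)$ over these rounds, and let $s_p$ be its sign. The shifted function gains $u|S_p|-Nu^2/2$ over $g$ at $p$.

We have $\mathbb ES_p^2\ge3N/16$ and $\mathbb ES_p^4\le9(\mathbb ES_p^2)^2$. Hölder's inequality gives $\mathbb E|S_p|\ge\sqrt N/7$. Since $u\sqrt N\in[\frac1{10},\frac17]$, the expected gain at $p$ is at least $1/140$. So some choice of labels gives regret at least $|P|/140$. Finally, $T=N|P|\le\varepsilon^{-2}|P|\le a^{-2/d}|P|^{1+2/d}$, which means $|P|\ge a^{1-\gamma}T^\gamma$. ∎

By rescaling the metric, assume $L=1$. The claim is trivial if $\mathrm{dust}(\mathcal X)=0$. Otherwise let $a=\mathrm{dust}(\mathcal X)/2$.

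In both cases below, the radius of block $j$ can be taken arbitrarily small, so its length $T_j$ can be made arbitrarily large. We choose it so that the earlier blocks have total length at most $T_j^\gamma/j$. It then suffices to find one $f\in\mathcal F_1$ whose regret on block $j$ is at least $a^{1-\gamma}T_j^\gamma/140-1$ for all $j$.

**A multiscale packing has weight more than $a$.** Pass to a subsequence with $|P_j|\ge a\varepsilon_j^{-d}$ and $\varepsilon_j\le1/2$. Play the blocks of Lemma 5 with $g=1/2$, and set

$$f(x)=\frac12+\sum_j\sum_{p\in P_j}s_p\Big(\frac{\varepsilon_j}4-\rho(x,p)\Big)_+. \tag{9}$$

The bumps have disjoint supports. If $x$ and $x'$ lie in the bumps of distinct points $p$ and $q$, the two heights add up to at most

$$\rho(p,q)-\rho(x,p)-\rho(x',q)\le\rho(x,x').$$

So $f\in\mathcal F_1$, and it takes the required values on every block.

**A compact purely unrectifiable set $K$ has content more than $a$.** A Lipschitz function $g$ on $K$ is *locally flat* if $|g(x)-g(x')|/\rho(x,x')\to0$ uniformly as $\rho(x,x')\to0$. We use the following result of Aliaga et al. (2022, Theorem A); for the constant, see also Weaver (2018, Chapter 4).

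> If $K$ is compact and purely unrectifiable, then for all $p,q\in K$ and $\eta>0$ there is a locally flat $(1+\eta)$-Lipschitz function $h$ on $K$ with $h(p)-h(q)=\rho(p,q)$.

It follows that every 1-Lipschitz $f$ on $K$ is a uniform limit of locally flat functions with Lipschitz constant less than 1. Indeed, take a fine finite net of $K$ and a small $\kappa>0$. For each pair $p,q$ in the net, the result gives a locally flat $(1-\kappa)$-Lipschitz function $h_{pq}$ that agrees with $(1-2\kappa)f$ at $p$ and $q$. Then $\max_p\min_qh_{pq}$ is locally flat and $(1-\kappa)$-Lipschitz, and it agrees with $(1-2\kappa)f$ on the net.

We construct 1-Lipschitz functions $f_j$ on $K$ and radii $r_j$, starting from $f_0=1/2$ and any $r_0\in(0,1/4]$. Step $j$ is as follows.

1. Choose a locally flat $(1-\kappa)$-Lipschitz $g$, with $\kappa>0$ and $\|g-f_{j-1}\|_\infty\le r_{j-1}/4$. Let $\omega>0$ be such that $|g(x)-g(x')|\le\rho(x,x')/2$ whenever $\rho(x,x')\le\omega$.
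2. Choose a small $\varepsilon\le\min\{2\kappa\omega,\,r_{j-1}/12\}$ and a maximal $\varepsilon$-packing $P$ of $K$ with $|P|\ge a\varepsilon^{-d}$. Play the block of Lemma 5.
3. Extend $p\mapsto g(p)+s_p\varepsilon/4$ to a 1-Lipschitz function $f_j$ on $K$, and set $r_j=\min\{r_{j-1}/2,\,1/T_j\}$.

The extension in step 3 exists by McShane's theorem, because the function is 1-Lipschitz on $P$. Indeed, its values at distinct points $p,q$ differ by at most $\rho(p,q)/2+\varepsilon/2$ if $\rho(p,q)\le\omega$, and by at most $(1-\kappa)\rho(p,q)+\varepsilon/2$ otherwise. Both bounds are at most $\rho(p,q)$.

Since $P$ is an $\varepsilon$-cover of $K$, we have $\|f_j-g\|_\infty\le3\varepsilon\le r_{j-1}/4$. So the sup-norm balls with centers $f_j$ and radii $r_j$ are nested. In particular, all functions above take values within $r_0$ of $1/2$.

The limit $f$ is 1-Lipschitz and lies within $1/T_j$ of $f_j$. Replacing $f_j$ by $f$ changes the regret on block $j$ by at most 1. Extend $f$ to $\mathcal X$ by McShane's theorem and clip it to $[0,1]$. ∎

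### B.3 Proof of Theorem 2

**The dust content.** In a multiscale packing, the balls $B(p,\varepsilon_j/2)$ are disjoint. Regularity gives $\sum_j\varepsilon_j^d|P_j|<\infty$, so the weight is zero. For compact $K$ and $\varepsilon\le1$, comparing volumes gives

$$c\,\mu(K)\le\varepsilon^dM(K,\varepsilon)\le C\,\mu\{x:\rho(x,K)\le\varepsilon\}. \tag{10}$$

Thus $\mathrm{cont}(K)\asymp\mu(K)$. It follows that $\mathrm{dust}(A)\asymp\mu(A\cap\mathcal U)$ for every closed $A\subseteq\mathcal X$.

**Upper bound.** Fix a sequence of finite Borel partitions of $\mathcal X$ whose mesh tends to zero and whose parts have $\mu$-null boundaries. Such partitions are generated by small balls with null spheres.

Let $X_1,\dots,X_N$ be the closures of the parts of one partition. Apply Lemma 3 on each $X_i$ with rational parameters $L_i,a_i$, and choose one class $\mathcal G_i$ for each $i$. The class $\mathcal G$ of functions whose restriction to each $X_i$ lies in $\mathcal G_i$ satisfies $H(\mathcal G,2\varepsilon)\le\sum_iH(\mathcal G_i,\varepsilon)$.

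There are countably many such classes over all the partitions. Lemma 4 gives one algorithm such that, for each partition,

$$\limsup_{T\to\infty}\frac{\bar R_T(f)}{T^\gamma}\le C\Big(\sum_i\mathrm{Lip}(f|_{X_i})^d\,\mu(X_i\cap\mathcal U)\Big)^{1-\gamma}.$$

As the mesh tends to zero, the upper limit of the sum is at most $\int_{\mathcal U}\lambda_f^d\,d\mu$, by the reverse Fatou lemma.

**Lower bound.** Assume $\mu(\mathcal U)>0$. By continuity of $\lambda$ and inner regularity, there are disjoint compact purely unrectifiable sets $K_1,\dots,K_N$ and constants $0<L_i<\min_{K_i}\lambda$ with

$$\sum_iL_i^d\,\mu(K_i)\ge\frac12\int_{\mathcal U}\lambda^d\,d\mu.$$

Give $K=\bigcup_iK_i$ the metric that equals $L_i\rho$ on $K_i$ and is a large constant between different parts. This space is purely unrectifiable. By (10), its content is at least $c\sum_iL_i^d\mu(K_i)$.

The second construction of B.2 gives a function $f$ on $K$ that forces the required regret. It is $L_i$-Lipschitz on $K_i$ for the metric $\rho$, and lies within $r_0$ of $1/2$. Extend $f-1/2$ from $K_i$ to an $L_i$-Lipschitz function on $\mathcal X$, and clip it to $\pm(r_0-L_i\rho(x,K_i))_+$. If $r_0$ was chosen small enough, these functions have disjoint compact supports, and $\lambda>L_i$ on the $i$-th support. Their sum plus $1/2$ is a Lipschitz extension of $f$ with $\lambda_f\le\lambda$. ∎

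### B.4 Proof of Theorem 3

We begin with the regret of gradient descent on a multilevel dictionary. Suppose the features $\psi_A$ of each level $j\le D$ satisfy $\sum_A\psi_A(x)^2\le\Psi$, and that level $j$ uses the step size $\eta/(1+D-j)^2$. Suppose also that a fixed offset function plus $\sum_A\theta_A\psi_A$ is within $\zeta$ of $f$ on $\mathcal X$. Let $\theta^{(j)}$ be the vector of coefficients of level $j$. Summing the usual gradient descent bound (Zinkevich, 2003) over the levels shows that the regret in $T$ rounds is at most

$$(\zeta+\Psi\eta)\,T+\frac1{2\eta}\sum_{j=0}^D(1+D-j)^2\,\big\|\theta^{(j)}\big\|_2^2. \tag{11}$$

Here we used that $\tilde\ell_t$ is convex and 1-Lipschitz, and that clipping does not increase it. In Subroutine 2, the features are indicators of cells, $\Psi=2$, and $\eta=\bar L\varepsilon_D$.

Below, $C$ depends only on $n$ and $d$. Extend $f$ to an $L$-Lipschitz function on $\mathbb R^n$. Fix a rational $\bar L>L$ and any $a>2\cdot4^d\,\mathrm{dust}(\mathcal X)$. Take $\nu,\beta$ from Lemma 2. Choose $k$ so large that

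$$2^{-k}C_{\mathcal X}\le a,\qquad C_{\mathcal X}\sum_{i>k}(1+i)^22^{-i(d-2)}\le a. \tag{12}$$

**Choosing the profile.** Fix $\alpha\in\mathcal A$ and extend $\varphi_\alpha$ to a Lipschitz curve $\varphi$ in $\mathbb R^n$. Almost every $s$ in the original domain is a density point at which $\varphi$ and $f\circ\varphi$ are differentiable. By (5), $\varphi'(s)\ne0$ there. With $z=\varphi(s)$ and $v=\varphi'(s)/\|\varphi'(s)\|$, there is $\sigma\in[-L,L]$ such that, as $h\to0$,

$$\mathrm{dist}(z+hv,\mathcal X)=o(h),\qquad f(z+hv)-f(z)=\sigma h+o(h).$$

Now let $v$ range over the first vectors of our countable set of frames, $\sigma$ over the rationals in $[-\bar L,\bar L]$, and $h_0$ over the positive rationals. For each triple, consider the closed set of $z\in\mathcal X$ such that, for all $|h|\le h_0$,

$$\mathrm{dist}(z+hv,\mathcal X)\le4^{-k}|h|,\qquad|f(z+hv)-f(z)-\sigma h|\le4^{-k}\bar L|h|. \tag{13}$$

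These countably many sets cover $\nu$-almost all of $\mathcal X$. By inner regularity, there are finitely many disjoint compact sets $Z_i$, each contained in one of them, whose union $Z$ has $\nu(\mathcal X\setminus Z)\le\beta$.

Choose $r$ so that each region is within distance $2^{-r}$ of at most one $Z_i$. Give the region the direction and slope of that set, or slope zero and any frame if there is none. This profile does not depend on the epoch. Define $g(x)=f(x)-\sigma_\Omega\langle v_\Omega,x\rangle$ for $x\in\Omega$.

Consider a late epoch of length $T=2^m$. Let $D$ be the largest integer with $a\varepsilon_D^{-d}\le T$. Then $\varepsilon_D\le2(a/T)^{1/d}$, and the master runs our profile at depth $D$ once $m$ is large. The tube length $\ell=4^k\varepsilon_D$ tends to zero with $m$. We may assume it is much smaller than $2^{-r}$, $\beta$, and the finitely many values of $h_0$ in use.

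**Nested partitions.** Call a tube of level $j$ *good* if it is within distance $\varepsilon_j$ of a point $z\in Z$. Every point of its grid box is then within $C\varepsilon_j$ of $z+hv_\Omega$ for some $|h|\le2\ell$. Since $4^{-k}\ell=\varepsilon_D\le\varepsilon_j$, (13) has two consequences:

- the oscillation of $g$ on a good tube is at most $C\bar L\varepsilon_j$;
- the whole grid box of a good tube lies within distance $C\varepsilon_j$ of $\mathcal X$.

For $j\le D-2k$, let $E_j$ consist of the cubes of level $j$. For larger $j$, let $E_j$ consist of the good tubes of level $j$ and the cubes of level $j$ contained in the other tubes. Keep only cells that meet $\mathcal X$.

Each $E_j$ partitions $\mathcal X$ and refines $E_{j-1}$. To see this, note that a good tube lies in a good tube of the previous level, or in a cube of level $D-2k$. A cube lies in a cube of the previous level, and that cube either belongs to $E_{j-1}$ or lies in a good tube.

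Pick $x_A\in A\cap\mathcal X$ for every $A\in E_j$. For $j\ge1$ let $\theta_A=g(x_A)-g(x_{A'})$, where $A'\in E_{j-1}$ contains $A$. For $j=0$ let $\theta_A=g(x_A)$. Give all other cells coefficient zero. The oscillation of $g$ on each cell of $E_j$ is at most $C\bar L\varepsilon_j$. Hence $|\theta_A|\le C\bar L\varepsilon_j$ for $j\ge1$, and telescoping gives $\zeta\le C\bar L\varepsilon_D$.

**Counting cells.** For $j\ge r$, a ball of radius $\varepsilon_j$ meets at most $C$ cubes of level $j$. So $|E_j|\le C\,C_{\mathcal X}\varepsilon_j^{-d}$. We claim the stronger bound

$$|E_j|\le C\,a\,\varepsilon_j^{-d}\qquad\text{for }D-k\le j\le D. \tag{14}$$

The grid box of a good tube has volume $\ell\varepsilon_j^{n-1}\ge2^k\varepsilon_j^n$. Boxes from the same region are disjoint, and each point lies in boxes from at most $2^n$ regions. All the boxes lie in a neighborhood of $\mathcal X$ of volume at most $C\,C_{\mathcal X}\varepsilon_j^{n-d}$. By (12), there are at most $Ca\varepsilon_j^{-d}$ good tubes.

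Next, take a maximal $\varepsilon_j$-packing $P$ among the points $x_A$ of the cubes $A\in E_j$. There are at most $C|P|$ such cubes. Each is at distance more than $\varepsilon_j$ from $Z$, so $\nu(U(P,\varepsilon_j))\le\beta$. Lemma 2 gives $|P|<a\varepsilon_j^{-d}$. This proves (14).

**Bounding the regret.** In (11), the levels $j<r$ contribute $O(D^2/\varepsilon_D)$, with a constant independent of $T$. This is $o(T^{(d-1)/d})$ because $d>2$. Writing $i=D-j$, the other levels contribute at most

$$C\bar L\,\varepsilon_D^{1-d}\Big(a\sum_{i\le k}(1+i)^22^{-i(d-2)}+C_{\mathcal X}\sum_{i>k}(1+i)^22^{-i(d-2)}\Big)\le C\bar L\,a\,\varepsilon_D^{1-d}\le C\bar L\,\varepsilon_DT.$$

The regret of this base learner is therefore at most $(C\bar La^{1/d}+o(1))\,T^{(d-1)/d}$. Apply (4), and let $\bar L\downarrow L$ and $a\downarrow2\cdot4^d\,\mathrm{dust}(\mathcal X)$. ∎

### B.5 Proof of Theorem 4

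**Upper bound.** Here $C$ depends only on $d$. Extend $f\in\mathcal F_1$ to a $C$-Lipschitz function on $\mathbb R^d$ supported in a fixed cube. Expand it in a compactly supported, twice continuously differentiable orthogonal wavelet basis, with basis functions scaled to have sup norm of order one. Include the scaling functions in level 0.

We use three standard facts (Meyer, 1992). The basis functions of each level have bounded overlap. The partial sum up to level $D$ is within $C\varepsilon_D$ of $f$. Finally, by the wavelet characterization of the Sobolev space $H^1$, the numbers $b_j=\varepsilon_j^{d-2}\|\theta^{(j)}\|_2^2$ satisfy $\sum_jb_j\le C$.

Increase $b_0$ by 1, and define

$$B_D=\sum_{j\le D}(1+D-j)^2\,2^{-(D-j)(d-2)}\,b_j.$$

Then $\sum_DB_D\le C$ and $B_D\varepsilon_D^{-d}\ge4^D$. By (11), gradient descent on this dictionary with depth $D$ and $\eta=\varepsilon_D$ has regret at most

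$$C\varepsilon_D\big(T+B_D\varepsilon_D^{-d}\big).$$

In epoch $m$ of Algorithm 1, run the depths $0,\dots,m$.

Let $D_m\le m+1$ be the least $D$ with $B_D\varepsilon_D^{-d}>2^m$. Some base learner has regret at most $C\varepsilon_{D_m}2^m$ in epoch $m$. This is trivial if $D_m=0$, and otherwise it holds for depth $D_m-1$. Divided by $2^{m(d-1)/d}$, the bound becomes $Ce_m$, where $e_m^d=2^m\varepsilon_{D_m}^d<B_{D_m}$. Grouping the epochs by the value of $D_m$ and summing geometric series gives

$$\sum_me_m^d\le2\sum_DB_D\le C.$$

The normalized cost of the master decays geometrically in $m$. Adding up the epochs convolves the normalized regrets with a geometric sequence, which increases their $\ell^d$ norm by at most a constant factor. This proves (i).

**Lower bound.** For each $m$ with $a_m>0$, let $h_m$ be the power of two in $[128a_m,256a_m)$. Since $\sum_mh_m^d\le1$, dyadic cubes with these sides can be placed in $[0,1]^d$ with disjoint interiors, in order of decreasing size.

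The cube of side $h_m$ contains $2^m$ grid points at distance more than $h_m2^{-m/d}/4$ from each other and from its boundary. For each $m$ separately, start the algorithm from its initial state. Play the block of Lemma 5 on these points, with $g=1/2$ and $\varepsilon=h_m2^{-m/d}/4$.

Formula (9) combines the signs from all the blocks into one function $f\in\mathcal F_1$. By the left-hand side of (8),

$$\bar R_{2^m}(f)\ge h_m2^{m(d-1)/d}/128\ge a_m2^{m(d-1)/d}.$$

This proves (ii). ∎
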